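\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RE}{\overline{\mathrm{RE}}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Near-Optimal Packet Dropping and Large-Buffer Limits for Timely Trajectory Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A remote tracking system must keep its monitor up to date and also deliver enough samples to rebuild the past trajectory. Kang, Tripathi and Brinton studied this trade-off between peak Age of Information and reconstruction error for a Wiener source, Poisson packets of rate $\lambda$, a non-preemptive exponential server of rate $\mu$, and $B$ buffer slots. They analyzed two fixed dropping rules and evaluated an Inter-arrival-Aware rule numerically. We give better policies, together with lower bounds for policies that do not read the sample values. First, we introduce a one-slot Target-Gap policy and find both metrics in closed form at every load. In heavy traffic ($\lambda/\mu\to\infty$) it is strictly better than the Inter-arrival-Aware rule in both. Second, we consider all last-come-first-served policies that drop only on overflow, with any buffer size. In heavy traffic the Target-Gap error is within $7\%$ of their optimum at every peak-age budget, and their least error lies between $0.2433/\mu$ and $0.2522/\mu$. Third, if packets may be dropped before the buffer fills, the least heavy-traffic error over all causal dropping and scheduling policies is $\frac{1}{6\mu}\bigl(1+(\pi^2+o(1))B^{-2}\bigr)$ as $B\to\infty$. An explicit policy attains this with peak age tending to $3/\mu$, and no smaller limiting peak age allows the error to approach $1/(6\mu)$.
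\end{abstract}

\section{Introduction}

In many Internet of Things (IoT) applications, a monitor uses the samples it receives in two ways. It acts immediately on the newest sample, and it later interpolates all of them to recover the path of the source. The Age of Information (AoI) measures the quality of the first use~\cite{survey}. The reconstruction error (RE), which is the mean squared error of the interpolated path, measures the second.

The two metrics favor different packets. The age is small when the transmitted packets are recent, whereas the error is small when they are evenly spaced. A transmitter with a finite buffer and random service times cannot have both. Kang, Tripathi and Brinton~\cite{ktb} examined this conflict for a Wiener source and an $M/M/1/B+1$ queue with last-come-first-served (LCFS) service. Their Keep-Old and Keep-Fresh policies have heavy-traffic peak ages $3/\mu$ and $2/\mu$, and both have heavy-traffic error $1/(3\mu)$ for every $B$. Their Inter-arrival-Aware (IaA) policy with $B=1$ was found numerically to have peak age about $2.375/\mu$ and an error about $17\%$ smaller.

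In this paper, we ask how far any policy can go. We first keep the rules of~\cite{ktb}, under which a packet is dropped only on overflow. There we improve on IaA and show that little further gain is possible in heavy traffic. We then let the transmitter drop packets earlier. This allows a large buffer to halve the error $1/(3\mu)$, and we determine both the rate of convergence and the cost in peak age.

\subsection{Related Works}

Packet management for freshness was analyzed in~\cite{costa}, which gives the peak ages of Keep-Old and Keep-Fresh with one waiting slot. Threshold rules for preempting a transmission have recently been optimized for age~\cite{li,liy}. The trade-off between age and the loss of important packets is solved for a discrete-time model in~\cite{inan}. The costs in these works do not involve interpolation between delivered samples.

For the Wiener process, real-time estimation through a queue is treated in~\cite{sun}, and offline reconstruction from uniform samples in~\cite{kipnis}. Current and historical accuracy are considered jointly in~\cite{kang24} and~\cite{ktb}. The latter is the closest work and is the source of our model, metrics and baselines. It evaluates particular policies and gives no lower bound over policies.

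Our large-buffer results use three earlier ideas. Adjusting a nearly uniform sampling rate to a storage level appears in energy harvesting, where Wu, Yang and Wu~\cite{wu} obtain an excess age of $O((\log B/B)^2)$ with a battery of size $B$. The squared-sine density and the log-cosine potential come from the problem of following a Brownian motion within a strip at least energy; see Lifshits and Setterqvist~\cite{ls}. Our stationary analysis uses the level-crossing method~\cite{brill}. The new difficulty in our converse is that stored packets can be dropped later or served out of order, so the set of delivered samples is not determined causally.

\subsection{Contributions}

All results concern policies that may use timing information but not sample values.
\begin{itemize}
\item For $B=1$, we introduce the Target-Gap policy and compute its peak age and error at every load (Theorem~\ref{thm:tg}). Keep-Old and Keep-Fresh are its two extreme cases. We prove that in heavy traffic it strictly improves on IaA in both metrics (Lemma~\ref{lem:iaa}).
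\item We bound the age--error trade-off of all LCFS policies that drop only on overflow, uniformly in $B$ (Theorem~\ref{thm:over}). In heavy traffic, Target-Gap with one slot is within $7\%$ of the least error in this class at every age budget, and within $4\%$ when age is unconstrained (Corollary~\ref{cor:near}).
\item Allowing earlier drops, we give an LCFS policy and a converse for all causal policies (Theorems~\ref{thm:paced} and~\ref{thm:conv}). They show that the least heavy-traffic error exceeds $1/(6\mu)$ by the fraction $(\pi^2+o(1))/B^2$. They also show that $3/\mu$ is the least limiting peak age at which the error can tend to $1/(6\mu)$.
\end{itemize}

\section{System Model and Problem Formulation}

\subsection{System Model}

A sensor samples a standard Wiener process at the epochs $t_1<t_2<\cdots$ of a Poisson process of rate $\lambda$. The transmitter has $B\ge1$ waiting slots and a non-preemptive exponential server of rate $\mu$. It is empty at time $0$. We realize the service times by an independent Poisson process $N$ of rate $\mu$: the packet in service is delivered at the next epoch of $N$.

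For fixed $\lambda/\mu$, both metrics below are proportional to $1/\mu$. \emph{We therefore set $\mu=1$.} Heavy traffic means $\lambda\to\infty$, and $\Exp(r)$ denotes the exponential law of rate $r$.

Decisions may depend on the past of the two Poisson processes and on independent randomization, but not on the sample values. We consider two classes.
\begin{itemize}
\item A \emph{causal policy} may drop any waiting or arriving packet at any time, serve in any order, and idle.
\item An \emph{overflow policy} is a causal policy that obeys the rules of~\cite{ktb}. Whenever the server is free, it takes the newest waiting packet. A drop occurs only when an arrival finds all $B$ slots occupied. Then exactly one packet is dropped, either the arrival or a waiting packet.
\end{itemize}

\subsection{Age of Information}

A delivered packet is \emph{fresh} if it is newer than all packets delivered before it. Let $i_k$ be the index of the $k$th fresh packet, $\tau_k$ the start of its service, and $S_k$ its service time. Put
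\[
W_k=\tau_k-t_{i_k},\qquad Z_k=t_{i_k}-t_{i_{k-1}},\qquad D_k=\tau_k-\tau_{k-1}.
\]
These satisfy
\begin{equation}\label{eq:cons}
Z_k+W_k=W_{k-1}+D_k .
\end{equation}
The age just before the $k$th fresh delivery is $A_k=Z_k+W_k+S_k$, with $A_k=\infty$ if that delivery never occurs. For a sequence $Y_k$, write $\av{Y}=\frac1n\sum_{k=2}^{n+1}\E[Y_k]$. The average peak age is $\bar A=\limsup_{n\to\infty}\av{A}$.

\subsection{Reconstruction Error}

The monitor interpolates linearly between delivered samples. On a gap of length $z$ the error is a Brownian bridge, whose expected integrated square is $z^2/6$. The generation times of the packets that are eventually delivered cut $[0,T]$ into intervals. Let $\Sigma(T)$ be the sum of their squared lengths. The average reconstruction error is
\[
\RE=\limsup_{T\to\infty}\frac{\E[\Sigma(T)]}{6T}.
\]
For the specific policies studied here and in~\cite{ktb}, the system regenerates, and $\bar A$ and $\RE$ equal the sample-path averages used in~\cite{ktb}.

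We write $x\approx y$ if $|x-y|\le C\lambda^{-1/2}+o(1)$ as $n\to\infty$, where $C$ is an absolute constant. The one-sided version is written $x\lesssim y$.

\begin{lemma}\label{lem:basic}
Consider any overflow policy with $B\ge1$ and $\lambda\ge1$. The fourth moments of $Z_k$ and $W_k$ are bounded by an absolute constant, and the following hold.
\begin{enumerate}
\item[(a)] The law of $(Z_k,W_k)$ is a mixture of laws under which $Z_k$ is constant and $W_k$ is either $0$ or an $\Exp(1)$ variable conditioned to be less than some $T\in(0,\infty]$.
\item[(b)] If $\varphi$ is measurable and $|\varphi(z)|\le1+z^2$, then $\av{\varphi(Z+W)}\approx\av{\varphi(W+S)}$. In particular,
\begin{equation}\label{eq:cov}
\av{Z}\approx1,\qquad \av{Z^2}\approx2-2\av{W(Z-1)}.
\end{equation}
\item[(c)] $\bar A\ge2+\limsup_n\av{W}$ and $6\RE\ge\limsup_n\av{Z^2}-C\lambda^{-1/2}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:basic}. By~\eqref{eq:cov}, in heavy traffic an overflow policy can have error below $1/3$ only if the waiting time of a packet is positively correlated with its gap. Packets with long gaps should wait, and packets with short gaps should be replaced.

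\section{$M/M/1/2$ Queueing Systems}

In this section $B=1$, so every delivered packet is fresh. At an overflow, let $t_{\rm s}$, $t_{\rm b}$ and $t_{\rm n}$ be the generation times of the packet in service, the buffered packet and the arrival.

\subsection{Target-Gap Policy}

The \emph{Target-Gap policy} with parameter $c\ge0$ replaces the buffered packet if $t_{\rm b}-t_{\rm s}<c$, and otherwise drops the arrival. It is Keep-Old for $c=0$ and Keep-Fresh for $c=\infty$. To state its performance, let
\[
\alpha=\frac{\lambda}{1+\lambda},\qquad \beta=1-\alpha,\qquad d=1+\frac1\lambda-\beta,\qquad \zeta=\beta(1-e^{-\lambda c}),
\]
\[
\sigma=\frac{1+\zeta}{e^c-\alpha c+\zeta},\qquad
\xi=\alpha\sigma e^{-c}+\alpha\beta(1-\sigma)e^{-(1+\lambda)c}.
\]

\begin{theorem}\label{thm:tg}
For $B=1$, $\lambda>0$ and $0\le c<\infty$, the Target-Gap policy has
\begin{align}
\bar A&=1+d+\alpha\beta+\alpha^2\sigma,\label{eq:tgA}\\
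\RE&=\frac{1+\lambda^{-2}-\alpha\beta^2(1+\alpha)-\alpha^2\bigl[\sigma(c-d+\alpha\beta)+\xi\bigr]}{3d}.\label{eq:tgR}
\end{align}
As $\lambda\to\infty$, we have $\bar A\to2+q_c$ and $\RE\to(1-\gamma_c)/3$, where
\begin{equation}\label{eq:curve}
q_c=\frac1{e^c-c},\qquad \gamma_c=\frac{c-1+e^{-c}}{e^c-c}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:tg}. Taking $c=0$ and $c\to\infty$ recovers Lemmas~III.1 and~III.2 of~\cite{ktb}. The bracket in~\eqref{eq:tgR} is positive for $c\ge d$, so these choices have smaller error than Keep-Fresh at every load.

\subsection{Inter-arrival-Aware Dropping Policy}

The IaA policy of~\cite{ktb} replaces the buffered packet if $t_{\rm b}-t_{\rm s}<t_{\rm n}-t_{\rm b}$. Its heavy-traffic constants are known only numerically, so we prove bounds that suffice for a comparison.

\begin{lemma}\label{lem:iaa}
For $B=1$,
\[
\liminf_{\lambda\to\infty}\bar A_{\rm IaA}\ge\frac73,\qquad
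\liminf_{\lambda\to\infty}\RE_{\rm IaA}\ge\frac{2e-3}{9e-15}>0.2574 .
\]
Hence, for all sufficiently large $\lambda$, the Target-Gap policy with $c=1.6$ has strictly smaller peak age and strictly smaller error than IaA.
\end{lemma}

The proof is in Appendix~\ref{app:iaa}.

\section{$M/M/1/B+1$ Queueing Systems}

\subsection{Limits of Overflow Policies}

We next show that, in heavy traffic, neither a more elaborate overflow rule nor a larger buffer gains much over Target-Gap. For $q\ge0$, define
\[
\Gamma(q)=\min\Bigl\{0.27,\ \ 0.158+\frac q2,\ \ \inf_{\kappa\ge2}\bigl[0.65e^{-\kappa}+(\kappa-1)q\bigr]\Bigr\}.
\]

\begin{theorem}\label{thm:over}
There is an absolute constant $C$ such that, for all $B\ge1$, $\lambda\ge1$ and $q\ge0$, every overflow policy with $\bar A\le2+q$ satisfies
\[
\RE\ge\frac{1-\Gamma(q)}3-\frac{C}{\sqrt\lambda}.
\]
\end{theorem}

Let $R(q)=\inf\{(1-\gamma_c)/3: c\in[0,\infty],\ q_c\le q\}$, where $q_\infty=\gamma_\infty=0$. This is the best heavy-traffic error of Target-Gap under the age budget $2+q$.

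\begin{corollary}\label{cor:near}
Let $R^*(q)$ be the infimum of $\liminf\RE$ over all sequences of overflow policies, with arbitrary buffer sizes, along which $\lambda\to\infty$ and $\limsup\bar A\le2+q$. Then
\begin{enumerate}
\item[(a)] $R^*(q)\le R(q)\le1.07\,R^*(q)$ for every $q\ge0$;
\item[(b)] $0.2433\le\inf_qR^*(q)\le\inf_qR(q)\le0.2522$;
\item[(c)] both $R^*(q)$ and $R(q)$ equal $\frac13\bigl(1-q\ln\frac1q\bigr)+O(q)$ as $q\to0$.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:over}. The obstacle is that an overflow policy must admit the first arrival after each departure. Under LCFS, that packet or a newer one is served next, so older stored packets are almost never used.

\subsection{Paced Admission Policy}

We remove this obstacle by refusing some arrivals even when there is room. The \emph{Paced Admission policy} serves in LCFS order, never idles while a packet waits, and never drops an admitted packet.

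Let $Q$ be the number of packets in the system. The policy keeps a timer $\phi\in[0,1]$, initially $1$. While $\phi<1$, the timer increases at speed $v(Q+\phi)$ and all arrivals are refused. Once $\phi=1$, the first arrival that finds $Q\le B$ is admitted, and $\phi$ is reset to $0$.

We choose the speed to give $Q+\phi$ a prescribed stationary law. For $\lambda>1$, put
\[
K=B+2,\qquad \varepsilon=1/\lambda,\qquad \omega=\pi/(K+1),\qquad s(x)=\sin^2(\omega x).
\]
Let $\nu$ be the measure on $[1,K]$ with density $(1-\varepsilon)s$ and with atoms $a_n$ at the integers. The atoms are defined by $a_K=s(K)$ and
\begin{equation}\label{eq:atoms}
a_n=\varepsilon\,\nu\bigl((n,n+1]\bigr),\qquad n=K-1,\dots,1.
\end{equation}
Set $v(x)=1$ for $x<1$, and
\[
v(x)=\frac{\nu((x,x+1])}{(1-\varepsilon)s(x)},\qquad 1\le x<K.
\]
For large $\lambda$ and $B$, and away from the boundaries, $v(x)$ is close to $1+\omega\cot(\omega x)$. Admissions are thus almost periodic, slightly faster when the queue is short and slightly slower when it is long.

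\begin{theorem}\label{thm:paced}
For each $\lambda_0>1$ there is a constant $C$ such that, for all $\lambda\ge\lambda_0$ and $B\ge1$, the Paced Admission policy satisfies
\[
6\RE\le1+\Bigl(1+\frac{C\ln(B+1)}B\Bigr)\Bigl(\frac{\pi^2}{B^2}+\frac1{\lambda^2}\Bigr),\qquad
\bar A\le3+C\Bigl(\frac1B+\frac1\lambda\Bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:paced}.

\subsection{Limits of Causal Policies}

\begin{theorem}\label{thm:conv}
There is a sequence $\delta_B\to0$ with the following property. For all $B\ge1$, all $\lambda\ge1$ and every causal policy, the excess error $\eta=6\RE-1$ satisfies
\[
\text{(a) }\ \eta\ge\frac{\pi^2-\delta_B}{B^2},\qquad
\text{(b) }\ \eta\ge\frac1{2\pi e\lambda^2},\qquad
\text{(c) }\ \bar A\ge3-10\,\eta^{1/4}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:conv}. Let $\RE^*$ be the infimum of the error over causal policies. Restoring $\mu$, the last two theorems give
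\[
\RE^*=\frac1{6\mu}\Bigl(1+\frac{\pi^2+o(1)}{B^2}\Bigr)\qquad\text{as } B\to\infty \text{ and } \frac{\lambda}{\mu B}\to\infty .
\]
Paced Admission attains this with $\bar A\to3/\mu$. By (c), every sequence of causal policies with $\RE\to1/(6\mu)$ has $\liminf\bar A\ge3/\mu$. Since $\RE^*$ is nonincreasing in $B$, the theorems also give $6\mu\RE^*-1=\Theta(B^{-2}+\mu^2/\lambda^2)$, uniformly over $B\ge1$ and $\lambda/\mu\ge\lambda_0$.

\section{Numerical Results}

Table~\ref{tab} evaluates the formulas above. We ran no simulations. Starred rows are taken from the numerical results of~\cite{ktb}, converted from percentages where needed, and no proof relies on them. Their heavy-traffic experiments use $\lambda=10^3$.\footnote{The limiting IaA error is printed in~\cite{ktb} as $1/(0.362\mu)$. The simulations there report a $16.92\%$ reduction from Keep-Fresh, which suggests that $1/(3.62\mu)$ was intended.} Each starred point is improved in both coordinates by a Target-Gap point.

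\begin{table}[h]
\centering
\caption{Peak age and reconstruction error for $\mu=1$, with $B=1$ unless stated.}\label{tab}
\begin{tabular}{llcc}
\hline
Load & Policy & $\bar A$ & $\RE$\\
\hline
$\lambda=2$ & Keep-Fresh & 2.389 & 0.3219\\
& IaA$^*$ & 2.56 & 0.301\\
& Target-Gap, $c=1.5$ & 2.543 & 0.2907\\
\hline
$\lambda\to\infty$ & Keep-Old & 3 & 0.3333\\
& Keep-Fresh & 2 & 0.3333\\
& IaA$^*$ & 2.375 & 0.277\\
& Threshold-based IaA$^*$ & 2.24 & 0.272\\
& Target-Gap, $c=1.8$ & 2.235 & 0.2576\\
& Target-Gap, $c=1.6$ & 2.298 & 0.2536\\
& Target-Gap, $c=1.41$ & 2.372 & 0.2522\\
& Any overflow policy, any $B$ & & $\ge0.2433$\\
& Paced Admission, $B\to\infty$ & 3 & 0.1667\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

When packets are dropped only on overflow and served in LCFS order, one slot and one threshold are nearly optimal in heavy traffic. When they may be refused earlier, a large buffer brings the heavy-traffic error to $1/(6\mu)$, with relative excess asymptotic to $\pi^2/B^2$ and limiting peak age $3/\mu$. We have not determined the exact optimum for overflow policies, the sharp constant of the $\lambda^{-2}$ term, or the trade-off of causal policies at peak ages below $3/\mu$. Policies that read the sample values are another natural subject for future work.

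\appendices

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

Just after $\tau_{k-1}$, the system is not full and every waiting packet is older than packet $i_{k-1}$. The next arrival occurs after a time $X_k\sim\Exp(\lambda)$ and is admitted. Any other service that begins before this arrival is stale. From this arrival until the server is free, the newest waiting packet can be displaced only by a newer one. So the next service is fresh, and $D_k$ is $X_k$ plus the residual service time at the arrival, which is zero if the server is idle.

Given the past at $\tau_{k-1}$, it follows that $D_k$ is stochastically at most a sum of independent $\Exp(\lambda)$ and $\Exp(1)$ variables. Since $W_1=0$, $W_k\le D_k$ and $Z_k\le W_{k-1}+D_k$, the moment bounds follow.

(a) Condition on the history up to $\tau_{k-1}+X_k$, on all later arrival times, and on the randomization of the policy. If the arrival finds the server idle, then $W_k=0$. Otherwise the residual service time is $\Exp(1)$, and all decisions made while that service lasts are determined by the conditioning.

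Let $b_1<b_2<\cdots$ be the successive generation times of the newest waiting packet if the service never ends. Append $\infty$ if this list is finite. On $\{b_j\le\tau_k<b_{j+1}\}$ we have $Z_k=b_j-t_{i_{k-1}}$. On this event, $W_k=\tau_k-b_j$ is $\Exp(1)$ conditioned to be less than $b_{j+1}-b_j$.

(b) We have $D_k=S_{k-1}$ unless $S_{k-1}<X_k$. This event has probability $1/(1+\lambda)$, independently of the past. Given the event and the past, $S_{k-1}\le D_k$, and $D_k$ is stochastically at most a sum of three independent $\Exp(1)$ variables. Hence~\eqref{eq:cons} gives
\[
\E\varphi(Z_k+W_k)=\E\varphi(W_{k-1}+S_{k-1})+O(1/\lambda).
\]
Shifting the index changes the average by $O(1/n)$. The variable $S_k$ is $\Exp(1)$ and independent of $W_k$, so $\varphi(z)=z$ and $\varphi(z)=z^2$ give~\eqref{eq:cov}.

(c) The first claim follows from $A_k=W_{k-1}+D_k+S_k$ and $D_k\ge S_{k-1}$.

For the second, call the gap $Z_k$ split if a delivered packet was generated strictly inside it. Such a packet is stale. A stale service begins at an epoch of $N$ in some interval $(\tau_{k-1},\tau_{k-1}+X_k)$. So the expected number of stale services before $\tau_{n+1}$ is at most $n/\lambda$. At most $B$ packets older than $i_{n+1}$ are served later. The expected number of split gaps among $Z_2,\dots,Z_{n+1}$ is therefore at most $n/\lambda+B$.

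Put $T_n=(1+2/\lambda)n$. The stochastic bound on $D_k$ and the law of large numbers give $\PP(\tau_{n+1}>T_n)\to0$. When $\tau_{n+1}\le T_n$, each unsplit gap contributes $Z_k^2$ to $\Sigma(T_n)$. By Cauchy--Schwarz and the fourth-moment bound,
\[
\frac{\E\Sigma(T_n)}n\ge\av{Z^2}-C\Bigl(\frac1\lambda+\frac Bn+\PP(\tau_{n+1}>T_n)\Bigr)^{1/2}.
\]
Divide by $1+2/\lambda$ and let $n\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:tg}}\label{app:tg}

Suppose that $W_{k-1}=w$, and put $m=(c-w)^+$. A packet that arrives $u$ time units into the service has gap $w+u$. Once buffered, it can be replaced if and only if $u<m$.

With probability $\beta$ nothing arrives during the service, and $W_k=0$. Otherwise $(Z_k,W_k)=(w+u,y)$, where $(u,y)$ has the sub-probability density
\begin{equation}\label{eq:dens}
\lambda e^{-u}e^{-(1+\lambda)y}\quad(0<u<m),\qquad
\lambda e^{-\lambda(u-m)}e^{-u-y}\quad(u>m).
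\end{equation}
In the first case no further packet arrives before the service ends. In the second the packet is the first arrival after $m$. The two parts have masses $\alpha(1-e^{-m})$ and $\alpha e^{-m}$.

Thus $W_k$ is a Markov chain that returns to $0$ with probability $\beta$ at each step. Its stationary law is
\[
\beta\,\delta_0+\alpha(1-\sigma)\Exp(1+\lambda)+\alpha\sigma\Exp(1),\qquad\text{where }\sigma=\E e^{-(c-W)^+}.
\]
Under the three components, the mean of $e^{c-(c-W)^+}$ is $1$, $1+(1-e^{-\lambda c})/\lambda$ and $1+c$, respectively. Hence
\[
\sigma e^c=1+(1-\sigma)\zeta+\alpha\sigma c,
\]
which gives the stated value of $\sigma$. The same law gives $\E W=\alpha\beta+\alpha^2\sigma$ and $\E(W-c)^+=\xi$.

By~\eqref{eq:dens},
\begin{align*}
\E[Z_kW_k\mid W_{k-1}=w]&=\alpha\beta\int_0^m(w+u)e^{-u}du+\alpha e^{-m}(w+m+\beta)\\
&=\alpha\beta(w+1)+\alpha^2e^{-m}(w+m).
\end{align*}
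Since $e^{-m}(w+m)=ce^{-m}+(w-c)^+$, we obtain
\[
\E[ZW]=\alpha\beta(1+\E W)+\alpha^2(c\sigma+\xi).
\]

For $B=1$ we have $D_k=\max\{S_{k-1},X_k\}$, with $X_k$ as in Appendix~\ref{app:basic}. This is independent of $W_{k-1}$, has mean $d$, and has second moment $2(1+\lambda^{-2}-\beta^2)$. Taking stationary first and second moments in~\eqref{eq:cons} gives $\E Z=d$ and
\[
\tfrac12\E Z^2=\tfrac12\E D^2+d\,\E W-\E[ZW]
=\alpha+\lambda^{-2}+(d-\alpha\beta)\E W-\alpha^2(c\sigma+\xi).
\]
By the renewal-reward theorem, $\bar A=d+\E W+1$ and $\RE=\E Z^2/(6d)$. Substituting $\E W$ and using $\alpha+\alpha\beta(d-\alpha\beta)=1-\alpha\beta^2(1+\alpha)$ proves~\eqref{eq:tgA} and~\eqref{eq:tgR}. As $\lambda\to\infty$, we have $\sigma\to q_c$ and $\xi\to q_ce^{-c}$, which gives the limits. \qed

\section{Proof of Lemma~\ref{lem:iaa}}\label{app:iaa}

A packet that enters the buffer with gap $z$ is replaced by the first arrival that comes more than $z$ time units later. So, given $Z_k=z$ and $W_k>0$, the density of $W_k$ is proportional to $e^{-w-\lambda(w-z)^+}$. Its mean is a weighted average of
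\[
m(z)=1-\frac z{e^z-1}\qquad\text{and}\qquad z+\beta,
\]
with weights $1-e^{-z}$ and $\beta e^{-z}$. This mean lies in $[m(z),m(z)+2\beta]$. Since $\PP(W_k=0)=\beta$, the moment bounds give
\[
\av{W}\approx\av{m(Z)},\qquad \av{W(Z-1)}\approx\av{m(Z)(Z-1)}.
\]

The function $m(z)=1+z/2-(z/2)\coth(z/2)$ is increasing and concave, with $m(0)=0$. Hence
\[
0\le\bigl(m(z)-m(1)\bigr)(z-1)\le m(1)(z-1)^2 .
\]
Put $V=\av{(Z-1)^2}$. Since $\av{Z}\approx1$, we get $0\lesssim\av{W(Z-1)}\lesssim m(1)V$. By~\eqref{eq:cov}, $V\approx1-2\av{W(Z-1)}$. Therefore
\[
\frac{e-1}{3e-5}=\frac1{1+2m(1)}\lesssim V\lesssim1 .
\]
The inequality $x\coth x\le1+x^2/3$ gives $m(z)\ge z/2-z^2/12$. Since $\av{Z^2}\approx1+V$, it follows that $1/3\lesssim\av{W}$. Lemma~\ref{lem:basic}(c) now gives both bounds.

For $c=1.6$, the limits in Theorem~\ref{thm:tg} are less than $2.299$ and $0.2537$, which proves the comparison. \qed

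\section{Proof of Theorem~\ref{thm:over} and Corollary~\ref{cor:near}}\label{app:over}

We construct explicit solutions of an average-cost Bellman inequality. For parameters $\kappa,\delta,a,b$, put
\[
g=e^{-b}+\delta e^{-a},\qquad \ell=\kappa+1+\delta-b .
\]
We use the following three choices.
\begin{center}
\begin{tabular}{ccccccc}
\hline
& $\kappa$ & $\delta$ & $a$ & $b$ & $\ell$ & upper bound on $g$\\
\hline
I & $1$ & $0.1$ & $0.73$ & $1.51$ & $0.59$ & $0.27$\\
II & $1.5$ & $0.22$ & $1.34$ & $2.3$ & $0.42$ & $0.158$\\
III & $\ge2$ & $0.22$ & $\kappa-0.1$ & $\kappa+0.9$ & $0.32$ & $0.65e^{-\kappa}$\\
\hline
\end{tabular}
\end{center}
Each choice satisfies
\begin{align}
g&\le\min\{1/e,\ \kappa-a\},\label{eq:c1}\\
\delta+e^{a-b}&\le\min\{1-1/e,\ g+\ell a\},\label{eq:c2}\\
(b+1)e^{-b}+\delta ae^{-a}&\le\ell.\label{eq:c3}
\end{align}
Indeed, the left side of~\eqref{eq:c2} is at most $0.559$, $0.603$ and $0.588$ in the three cases. The left side of~\eqref{eq:c3} is at most $0.5897$, $0.409$ and $0.278$. In case III it is largest at $\kappa=2$.

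Define
\[
h(z)=(z-b)^++\delta\mathbf 1\{z>a\},\qquad
G(x)=\int_0^\infty e^{-t}h(x+t)\,dt,\qquad \psi=G-g .
\]
Explicitly, $G(x)$ equals $ge^x$ on $[0,a]$, equals $e^{x-b}+\delta$ on $[a,b]$, and equals $x-b+1+\delta$ on $[b,\infty)$. Since $h\ge0$, the function $e^{-x}G(x)$ is nonincreasing. Thus $\psi(0)=0$ and $\psi(t)\le g(e^t-1)$.

\begin{lemma}\label{lem:cert}
In each of the three cases, for all $x\ge0$ and $T\in(0,\infty]$,
\[
F(x,T):=\int_0^Te^{-t}\bigl[h(x+t)-t(x-\kappa)-\psi(t)\bigr]dt\ge0 .
\]
\end{lemma}

\begin{proof}
By continuity we may take $T<\infty$. Write
\[
y=Te^{-T}\le1/e,\qquad P(T)=1-(1+T)e^{-T},\qquad I(T)=\int_0^Te^{-t}\bigl(\ell t-\psi(t)\bigr)dt .
\]

\emph{Step 1: $I$ is nonnegative and unimodal.} The function $\ell t-\psi(t)$ is concave on $[0,a]$ and on $[a,\infty)$. It vanishes at $0$, and it is nonnegative at $a$ by~\eqref{eq:c2}. So it changes sign at most once, from positive to negative. Hence $I$ first increases and then decreases. Finally,
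\[
I(\infty)=\ell-(b+1)e^{-b}-\delta ae^{-a}\ge0
\]
by~\eqref{eq:c3}.

\emph{Step 2: $\delta y+I(T)\ge0.576\,y^2$.} In cases II and III this follows from Step 1 and $\delta\ge0.576/e$. In case I we consider three ranges.

If $T\le1$, the bound $\psi(t)\le0.27(e^t-1)$ gives
\[
\frac{I(T)}{Ty}\ge\sum_{j\ge2}\frac{0.59-0.27(j-1)}{j!}\,T^{j-2}\ge0.153 .
\]
The last step holds because the series is concave on $[0,1]$, with endpoint values $0.16$ and $0.59(e-2)-0.27$. The tangent to the concave function $Te^{-T}$ at $0.54$ gives $y\le0.17+0.269T$. So $0.576y\le0.1+0.153T$ on $[0,1]$, as required.

If $1\le T\le3$, then $I(T)\ge\min\{I(1),I(3)\}$. We have $I(1)\ge0.153/e>0.056$. Since $\psi(t)\ge t-0.68$ for $t\ge b$ and $I(\infty)\ge0$,
\[
I(3)\ge\int_3^\infty e^{-t}(0.41t-0.68)\,dt=0.96e^{-3}>0.047 .
\]
On the other hand, $0.576y^2-0.1y<0.042$ for $0\le y\le1/e$.

If $T\ge3$, then $0.576y<0.1$, and Step 1 suffices.

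\emph{Step 3: the case $x\ge a$.} Let $F_0$ be $F$ with $h(z)$ replaced by $(z-b)^++\delta$. Then $F=F_0$ for $x\ge a$. The function $F_0$ is convex in $x\in\mathbb R$, and for $b-T\le x\le b$ it equals
\[
\delta y+I(T)+e^{x-b}-1-(1-y)(x-b).
\]
Its derivative vanishes at $x=b+\ln(1-y)$, which lies in this range. Its minimum is therefore $\delta y+I(T)-\chi(y)$, where
\[
\chi(y)=y+(1-y)\ln(1-y)=\sum_{j\ge2}\frac{y^j}{j(j-1)}\le e^2\chi(1/e)\,y^2\le0.576\,y^2 .
\]
By Step 2, $F_0\ge0$.

\emph{Step 4: the case $x<a$.} Suppose first that $P(T)\ge\delta$. By~\eqref{eq:c2},
\[
-\partial_xF_0(a,T)=P(T)-(e^{a-b}-e^{-T})^+=\min\{P(T),\,1-y-e^{a-b}\}\ge\delta .
\]
Convexity then gives $F(x,T)\ge F_0(x,T)-\delta(a-x)\ge F_0(a,T)\ge0$.

Suppose instead that $P(T)<\delta$. Then $T<1$, because $P(1)>0.26$. For $t\le T$, condition~\eqref{eq:c1} gives
\[
t(x-\kappa)+\psi(t)\le t(x-\kappa+g)+ge^tP(t)\le t(x-a)+P(t).
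\]
If $x+t>a$, this is at most $\delta\le h(x+t)$. If $x+t\le a$, it is at most $-t^2+P(t)\le0$. So the integrand of $F$ is nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:over}]
Combine Lemma~\ref{lem:cert} with Lemma~\ref{lem:basic}(a), using $h\ge0$ and $\psi(0)=0$ when $W_k=0$. This gives
\[
\av{W(Z-\kappa)}\le g+\av{h(Z+W)}-\av{G(W)}.
\]
Since $h(z)\le1+z^2$, Lemma~\ref{lem:basic}(b) gives $\av{h(Z+W)}\approx\av{h(W+S)}=\av{G(W)}$. Hence
\[
\av{W(Z-1)}\lesssim g+(\kappa-1)\av{W},
\]
with a constant that does not depend on $\kappa$. By Lemma~\ref{lem:basic}(c), $\limsup_n\av{W}\le q$. Using~\eqref{eq:cov} and Lemma~\ref{lem:basic}(c) once more, we obtain
\[
3\RE\ge1-g-(\kappa-1)q-C\lambda^{-1/2}.
\]
The three parameter choices give the three terms of $\Gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:near}]
As an infimum of nondecreasing affine functions, $\Gamma$ is right-continuous. So Theorems~\ref{thm:tg} and~\ref{thm:over} give
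\[
(1-\Gamma(q))/3\le R^*(q)\le R(q).
\]

(a) Along the curve~\eqref{eq:curve}, $d\gamma_c/dq_c=c-2+(c+1)e^{-c}$. This increases with $c$, while $q_c$ decreases. So the curve is concave, and $R$ is convex and nonincreasing. Taking $c=\infty,\,3.1,\,2.25,\,1.85$ gives the middle row below.
\begin{center}
\begin{tabular}{lcccc}
\hline
$q$ & $0$ & $0.055$ & $0.14$ & $0.224$\\
\hline
upper bound on $3R(q)$ & $1$ & $0.888$ & $0.813$ & $0.777$\\
$1-\Gamma_0(q)$ & $0.967$ & $0.857$ & $0.772$ & $0.73$\\
\hline
\end{tabular}
\end{center}
Here
\[
\Gamma_0(q)=\min\{0.033+2q,\ 0.088+q,\ 0.158+q/2,\ 0.27\}\ge\Gamma(q).
\]
This function is linear between the listed points and constant after the last one. The ratio is below $1.07$ in each column. By convexity and monotonicity, $3R\le1.07(1-\Gamma_0)$ everywhere.

(b) Use $\Gamma\le0.27$ and $\gamma_{1.41}>0.2435$.

(c) For small $q$, the choice $\kappa=\ln(0.65/q)$ gives $\Gamma(q)\le q\ln(0.65/q)$. If $q_c=q$, then $c\ge\ln(1/q)$, so $\gamma_c\ge q\ln(1/q)-q$.
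\end{proof}

\section{Proof of Theorem~\ref{thm:paced}}\label{app:paced}

Constants in this appendix depend only on $\lambda_0$. For $0<x<K$, put
\[
P(x)=\nu\bigl((\max\{x,1\},x+1]\bigr).
\]
Extend $\nu$ to $(0,K]$ by giving it density $P$ on $(0,1)$. Let $p$ be the density of the continuous part of $\nu$, so that $v=P/p$. Let $\Theta=\nu((0,K])$ and $M=\nu((1,K])$.

\emph{Step 1: estimates.} On $[1,K]$, the function $r(x)=\sin(\omega x)$ is $\omega$-Lipschitz and at least $2\omega/\pi$. Hence
\[
|s(y)-s(x)|\le C\omega r(x)(1+|y-x|^2),
\]
and $s(y)/s(x)$ lies between positive constants when $|y-x|\le1$. Unrolling~\eqref{eq:atoms} gives, for $n<K$,
\[
a_n=\varepsilon\sum_{j=0}^{K-1-n}(1-\varepsilon)\varepsilon^j\int_{n+j}^{n+j+1}s+\varepsilon^{K-n}s(K)
=\varepsilon s(n)+O\bigl(\varepsilon\omega r(n)\bigr).
\]
The last step uses the geometric weights and $s(K)\le\omega^2$.

For non-integer $x\in(1,K-1)$ we have $P(x)=(1-\varepsilon)\int_x^{x+1}s+a_{\lceil x\rceil}$. Since $s'=2\omega r\cos(\omega x)$ and $|s''|\le2\omega^2$,
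\begin{equation}\label{eq:Ps}
P-s=\omega r\bigl[\cos(\omega x)+O(\varepsilon+\omega/r)\bigr].
\end{equation}
This also holds on $(K-1,K)$. There $r$ is of order $\omega$, and both $s$ and $P\ge a_K$ are of order $\omega^2$. The same descriptions of $P$ show that $P/s$, and hence $v$, lies between positive constants.

By~\eqref{eq:Ps}, $s/P=1+O(\omega/r)$. Since $\int_1^K\omega/r=O(\ln K)$,
\begin{equation}\label{eq:fisher}
\int_1^K\frac{(P-s)^2}P=\omega^2\Bigl[\frac K2+O(\varepsilon K+\ln K)\Bigr].
\end{equation}

We have $\nu((0,1])=O(\omega^2)$, so $\Theta=M+O(\omega^2)$. Summing~\eqref{eq:atoms} gives $\sum_{n<K}a_n=\varepsilon M$, and hence
\[
M=(1-\varepsilon)\int_1^Ks+\varepsilon M-a_1+a_K .
\]
Thus $\int_1^Ks=M+O(\omega^2)$. In particular, $\Theta$ and $M$ equal $K/2+O(1)$ and are at least a constant times $K$. By Fubini's theorem, $\int_0^KP=M$. Now use $s^2/P=(P-s)^2/P+2s-P$ and~\eqref{eq:fisher} to obtain
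\begin{equation}\label{eq:invv}
\frac1\Theta\int_0^K\frac pv=(1-\varepsilon)^2(1+\omega^2)+O\Bigl(\varepsilon\omega^2+\frac{\omega^2\ln K}K\Bigr).
\end{equation}

\emph{Step 2: the stationary law.} Let $X=Q+\phi$. An admission leaves $X$ unchanged, and a delivery lowers it by one. Between these events, $X$ rises at speed $v(X)$ or rests at an integer. Except on a null set of times, the server is busy exactly when $X>1$.

The system regenerates at each admission to an empty system. From any state, such an admission occurs within a fixed time with probability bounded below, for given $B$ and $\lambda$. So the cycles have exponential tails, and $X$ has a limiting occupation law $\tilde\nu$.

Up-crossings and down-crossings of any level have equal long-run rates. Down-crossings of $x$ occur at rate $\tilde\nu((\max\{x,1\},x+1])$. Each up-crossing of a non-integer $x$ contributes $1/v(x)$ to the occupation density $\tilde p(x)$. An integer $n<K$ is crossed upward at rate $\lambda\tilde\nu(\{n\})$. Therefore
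\[
v(x)\tilde p(x)=\tilde\nu\bigl((\max\{x,1\},x+1]\bigr),\qquad
\lambda\tilde\nu(\{n\})=\tilde\nu\bigl((n,n+1]\bigr).
\]
Since $1/v$ is bounded, Gr\"onwall's inequality shows that these equations determine $\tilde\nu$ from $\tilde\nu(\{K\})$, one unit interval at a time from the top. The measure $\nu$ satisfies them by construction. Hence $\tilde\nu=\nu/\Theta$.

The admission rate is thus $\theta=M/\Theta\le1$, and it is bounded below by a positive constant.

\emph{Step 3: the error.} Every admitted packet is delivered. Write the time between consecutive admissions as $L=U+H+E$, where
\begin{itemize}
\item $U$ is the running time of the timer, which lies between positive constants;
\item $H$ is the subsequent time spent at $X=K$;
\item $E\sim\Exp(\lambda)$ is the remaining wait for an arrival, independent of $U$ and $H$.
\end{itemize}

Over the running time, $\int v\,dt=1$. So $U^2\le\int dt/v$ by Cauchy--Schwarz, and the terms $U^2$ accumulate at a rate at most~\eqref{eq:invv}. Visits to $K$ occur at rate $a_K/\Theta=O(K^{-3})$ and last an $\Exp(1)$ time. Hence the terms $2UH+H^2$ accumulate at rate $O(K^{-3})$. The terms $U+H$ accumulate at rate $1-\varepsilon\theta$. So the terms $2(U+H)E+E^2$ accumulate at rate
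\[
2\varepsilon(1-\varepsilon\theta)+2\varepsilon^2\theta=2\varepsilon .
\]
Adding the three rates gives
\[
6\RE\le1+\varepsilon^2+\omega^2+O\bigl(\varepsilon\omega^2+\omega^2K^{-1}\ln K\bigr).
\]
The error bound follows from $2\varepsilon\omega^2\le\omega(\varepsilon^2+\omega^2)$ and $\omega<\pi/B$.

\emph{Step 4: the peak age.} An admitted packet is fresh exactly when it enters service before the next admission. Consider a fresh packet, and let $L$ be the time from its admission to the next one. The next fresh delivery follows that admission after at most one residual service time and one full service time. Their conditional mean is at most $2$. So $\bar A$ is at most $2$ plus the average of $L$ over fresh packets.

An admitted packet is fresh if $N$ has an epoch within time $1/\sup v$ of its admission. So fresh packets occur at a rate bounded below by a positive constant. Over all admitted packets, the terms $(L-1)^2$ accumulate at rate $6\RE-2+\theta\le6\RE-1$. Cauchy--Schwarz now gives
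\[
\bar A\le3+C(6\RE-1)^{1/2},
\]
which proves the age bound. \qed

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Put $K=B+2$ and fix a horizon $T$. Let $\mathcal D$ be the set of generation times of the packets that are eventually delivered. It cuts $[0,T]$ into gaps. Let $\varrho(t)$ be the reciprocal of the length of the gap containing $t$.

Let $J(t)$ count the epochs of $N$ up to $t$ at which the server is idle. Then $N-J$ counts deliveries, and $\E J(T)$ is the expected idle time. Define
\[
Y(t)=\int_0^t\varrho-N(t)+J(t),\qquad
\mathcal C(T)=\int_0^T\frac{(1-\varrho)^2}{\varrho}+J(T).
\]
A gap of length $z$ contributes $(z-1)^2$ to $\mathcal C(T)$.

The integral $\int_0^t\varrho$ exceeds $|\mathcal D\cap[0,t]|$ by an amount in $[0,1]$, and the system holds at most $B+1$ packets. So $0\le Y\le K$. Moreover,
\[
\Sigma(T)=\int_0^T\frac1\varrho=\mathcal C(T)+2T-N(T)-Y(T).
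\]
Taking expectations gives
\begin{equation}\label{eq:eta}
\eta=\limsup_{T\to\infty}\E\,\mathcal C(T)/T .
\end{equation}

\subsection{Proof of Part (a)}

The process $Y$ depends on future dropping decisions. We first replace it by a causal approximation, and then apply a potential function.

Put $L=K^{3/2}$ and $n=\lfloor T/L\rfloor$, and consider the blocks $[jL,(j+1)L]$ for $0\le j<n$. Let $J_j$ and $L+\xi_j$ be the increments of $J$ and $N$ over block $j$. With integrals taken over that block, put
\[
\mathcal C_j=\int\frac{(1-\varrho)^2}\varrho+J_j,\qquad u_j=\int(\varrho-1)+J_j .
\]
Then $Y_j=Y(jL)$ satisfies $Y_{j+1}=Y_j+u_j-\xi_j$.

\emph{Step 1: estimating $u_j$.} We construct $\hat u_j$, determined by the history up to $(j+1)L$, such that
\begin{equation}\label{eq:proxy}
e_j:=|\hat u_j-u_j|\le1+4\mathcal C_j+2\sqrt{2K\mathcal C_j}.
\end{equation}

Cut the block at the generation times of the packets delivered by its end. For each resulting interval $I$, let $\hat n_I$ be an integer nearest to its length $|I|$. Put
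\[
n_I=\int_I\varrho,\qquad c_I=\int_I\frac{(1-\varrho)^2}\varrho,\qquad \hat u_j=\sum_I\hat n_I-L+J_j .
\]
Then $e_j\le\sum_I|\hat n_I-n_I|$. By Cauchy--Schwarz, $\bigl||I|-n_I\bigr|\le\sqrt{n_Ic_I}$. There are three kinds of interval.
\begin{itemize}
\item At most two intervals touch an end of the block. For these, $|\hat n_I-n_I|\le\frac12+\sqrt{n_Ic_I}$.
\item For any other interval, $n_I$ is a positive integer, so $|\hat n_I-n_I|\le2\bigl||I|-n_I\bigr|$. If $n_I\ge2$, we bound this by $2\sqrt{n_Ic_I}$.
\item If such an interval has $n_I=1$, then $c_I=(|I|-1)^2$. The error vanishes unless $\bigl||I|-1\bigr|\ge\frac12$, so it is at most $4c_I$.
\end{itemize}
Each $n_I$ is at most one plus the number of points of $\mathcal D$ strictly inside $I$. These points belong to packets still in the system at the end of the block, so there are at most $B+1$ of them in total. Hence the $n_I$ of the first two kinds sum to at most $2(B+1)+2=2K$. Another use of Cauchy--Schwarz proves~\eqref{eq:proxy}.

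\emph{Step 2: a causal state.} Let $\hat Y_0=0$, and let $\hat Y_{j+1}$ be the point of $[0,K]$ nearest to $\hat Y_j+\hat u_j-\xi_j$. Let $r_j$ be the distance moved by this projection. Since $Y_{j+1}\in[0,K]$,
\[
|\hat Y_{j+1}-Y_{j+1}|\le|\hat Y_j-Y_j|+e_j-r_j .
\]
Summing gives $\sum_jr_j\le\sum_je_j$. The variable $\hat Y_j$ is determined by the history up to $jL$, so it is independent of $\xi_j$.

\emph{Step 3: the potential.} Fix $0<\vartheta<\pi$. Constants in the rest of this part depend only on $\vartheta$. On $[0,1]$, the function $F(x)=-2\ln\cos(\vartheta(x-\frac12))$ satisfies
\[
F''/2-(F')^2/4=\vartheta^2 .
\]
By cutting off $F''$ smoothly outside $[0,1]$, extend $F$ to a convex function on $\mathbb R$ whose first three derivatives are bounded. Put $f(y)=F(y/K)$ and $\Lambda=\sup|f'|=O(1/K)$. Assume that $K$ is large enough that $\Lambda\le1/2$.

For $|\varphi|\le\Lambda$ and $\varrho>0$,
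\[
\frac{(1-\varrho)^2}\varrho+\varphi(\varrho-1)\ge-\bigl(\sqrt{1+\varphi}-1\bigr)^2\ge-\frac{\varphi^2}{4(1-\Lambda)}.
\]
Take $\varphi_j=f'(\hat Y_j-\xi_j)$ and integrate over block $j$. Since $(1+\varphi_j)J_j\ge0$, we get
\[
\mathcal C_j+\varphi_ju_j\ge-\frac{L\varphi_j^2}{4(1-\Lambda)} .
\]
The convexity and the Lipschitz bound of $f$ give
\[
f(\hat Y_{j+1})\ge f(\hat Y_j-\xi_j)+\varphi_ju_j-\Lambda(e_j+r_j).
\]
So, on every sample path,
\begin{equation}\label{eq:drift}
\mathcal C_j+f(\hat Y_{j+1})+\Lambda(e_j+r_j)\ge f(\hat Y_j-\xi_j)-\frac{L\,f'(\hat Y_j-\xi_j)^2}{4(1-\Lambda)}.
\end{equation}

We have $\E\xi_j=0$, $\E\xi_j^2=L$ and $\E|\xi_j|^3=O(L^{3/2})$. Also $|f^{(i)}|=O(K^{-i})$ for $i=1,2,3$. By Taylor's theorem, given $\hat Y_j=y\in[0,K]$, the right side of~\eqref{eq:drift} has mean at least
\[
f(y)+L\Bigl(\frac{f''(y)}2-\frac{f'(y)^2}4\Bigr)-\frac{CL^{3/2}}{K^3}
=f(y)+\frac L{K^2}\bigl(\vartheta^2-CK^{-1/4}\bigr).
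\]
Let $\bar{\mathcal C}$ and $\bar e$ be the averages of $\E\mathcal C_j$ and $\E e_j$ over the $n$ blocks. Summing~\eqref{eq:drift} and using Step 2 gives
\[
\bar{\mathcal C}+2\Lambda\bar e\ge\frac L{K^2}\bigl(\vartheta^2-CK^{-1/4}\bigr)-\frac Cn .
\]

Suppose that $\bar{\mathcal C}\le\pi^2L/K^2=\pi^2K^{-1/2}$. Then~\eqref{eq:proxy} and Jensen's inequality give $\bar e=O(K^{1/4})$, so $\Lambda\bar e=O(K^{-1/4})\,L/K^2$. Hence
\[
\bar{\mathcal C}\ge\frac L{K^2}\bigl(\vartheta^2-C'K^{-1/4}\bigr)-\frac Cn .
\]
This also holds trivially if $\bar{\mathcal C}>\pi^2L/K^2$. Since $\E\mathcal C(T)\ge n\bar{\mathcal C}$, equation~\eqref{eq:eta} gives
\[
K^2\eta\ge\vartheta^2-C'K^{-1/4},
\]
uniformly in $\lambda$ and in the policy. Let $K\to\infty$ and then $\vartheta\uparrow\pi$. \qed

\subsection{Proof of Part (b)}

We use a first-moment bound over all subsets of the arrivals. Put $b=\pi e\lambda^2$ and fix $0<\theta<\frac12$. Let $s_0=0$, and let the inner sum below run over increasing tuples of arrival times. The factorial moment formula for a Poisson process gives
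\[
\E\sum_{m\ge0}\ \sum_{s_1<\dots<s_m}\exp\Bigl(\theta m-b\sum_{i=1}^m(s_i-s_{i-1}-1)^2\Bigr)
\le\sum_{m\ge0}\bigl(e^\theta\lambda\sqrt{\pi/b}\bigr)^m=\frac1{1-e^{\theta-1/2}} .
\]
One of these tuples is $\mathcal D\cap[0,T]$. It has at least $N(T)-J(T)$ points, and its sum of squares is at most $\mathcal C(T)-J(T)$. By Jensen's inequality,
\[
\theta\bigl(T-\E J(T)\bigr)-b\bigl(\E\mathcal C(T)-\E J(T)\bigr)\le-\ln(1-e^{\theta-1/2}).
\]
Since $b\ge\theta$, we get $\E\mathcal C(T)\ge\theta T/b-O(1)$. Apply~\eqref{eq:eta} and let $\theta\uparrow\frac12$. \qed

\subsection{Proof of Part (c)}

Put $h=\eta^{1/4}$, which is positive by (b). Since $\bar A\ge1$ always holds, we may assume that $h<1/4$ and $\bar A<3$.

Let $a$ be uniform on $[1-2h,1-h]$ and independent of the system. For each value of $a$, the time $\sigma_k=\max\{\tau_k,\,t_{i_k}+a\}$ is a stopping time. Let $E_k$ be the event that $\tau_{k+1}\le\sigma_k$ or that the server is idle at $\sigma_k$.

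Outside $E_k$, the next fresh service cannot begin until the service in progress at $\sigma_k$ ends. This takes an $\Exp(1)$ time, independent of the past. Since $A_{k+1}=\tau_{k+1}-t_{i_k}+S_{k+1}$,
\begin{equation}\label{eq:age}
\E A_{k+1}\ge1+(2-2h)\bigl(1-\PP(E_k)\bigr).
\end{equation}

Put $T=n/h$ and $\Omega_n=\{t_{i_{n+1}}\le T\}$. We have $t_{i_{n+1}}-t_{i_1}\le\sum_{k=2}^{n+1}A_k$. So Markov's inequality and $\bar A<3$ give $\PP(\Omega_n^c)\le3h+o(1)$.

Now work on $\Omega_n$, and take $1\le k\le n$.
\begin{itemize}
\item If $Z_{k+1}\le1-h$, then the gap of $\mathcal D$ that starts at $t_{i_k}$ contributes at least $h^2$ to $\mathcal C(T)$.
\item If $Z_{k+1}>1-h$, then $E_k$ requires the server to be idle at time $t_{i_k}+a\in(t_{i_k},t_{i_{k+1}})$. Averaged over $a$, this has probability at most $1/h$ times the idle time in that interval.
\end{itemize}
These gaps and intervals are disjoint for different $k$. Hence $\sum_{k\le n}\PP(E_k\cap\Omega_n)\le\E\mathcal C(T)/h^2$. By~\eqref{eq:eta},
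\[
\frac1n\sum_{k=1}^n\PP(E_k)\le\frac\eta{h^3}+3h+o(1)=4h+o(1).
\]
Averaging~\eqref{eq:age} gives $\bar A\ge1+(2-2h)(1-4h)\ge3-10h$. \qed

\end{document}
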